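# Limits of Nonlinear $H_\infty$ Filtering on $SO(3)$ with Moving Reference Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best energy gain achievable by a causal attitude filter is studied for vector measurements of moving reference directions. The benchmark is the threshold $\gamma_*$ above which the Riccati equation of the linearized problem is solvable. It is shown that in general no filter attains this threshold, however small the disturbances. Suppose that the directions turn rigidly at a constant angular velocity, their information matrix is not isotropic, and the initial error is weighted heavily enough. Then, for almost every angular velocity, disturbances of small size $\rho$ force every causal filter to have gain at least $(1+c\rho)\gamma_*$, where $c>0$ depends on the problem data. For a single direction, this holds on every cone with half-angle strictly between $0$ and $\pi/2$. Conversely, for any motion of the directions with finite $\gamma_*$, an explicit filter has gain at most $(1+C\rho)\gamma_*$ under persistent disturbances of small size $\rho$. The constant $C$ depends only on the normalized initial weight. For these rotating directions, the disturbance size up to which a level $\gamma$ near $\gamma_*$ can be guaranteed is therefore of exact order $\gamma/\gamma_*-1$.

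***Keywords***: Attitude estimation, $SO(3)$, nonlinear $H_\infty$ filtering, performance limits

## 1 Introduction

A worst-case filter is judged by its energy gain from disturbances to estimation error. For linear systems, the achievable gains are characterized by a Riccati equation [1]. For nonlinear systems, strict solvability of the linearized problem typically gives a guarantee in some neighborhood of the nominal motion [2], [3]. The size of this neighborhood is usually left unspecified.

Nonlinear $H_\infty$ filters have been developed for quaternions [4], for the unit circle [5], and for matrix Lie groups [6]. Aslam and Haydar [7] proposed a filter on $SO(3)$ driven by vector measurements. They state that it respects the level $\gamma$ in its Riccati equation for all angular errors below $\pi/2$, a radius which does not depend on $\gamma$. They also suggest that a different storage function would enlarge the radius. Their derivation does not require constant reference directions. Moving directions are common: a standard model of the geomagnetic field along an orbit is a vector turning uniformly on a cone [8].

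Work on moving directions has mainly concerned convergence [9], [10]. An attenuation bound for gyro errors is known for a particular observer [11], and an intrinsic Cramér–Rao bound limits the mean square accuracy of attitude filters [12]. We know of no earlier bound, valid for all causal attitude filters, which separates the nonlinear $H_\infty$ level from the linearized one.

The main contribution of this paper is such a bound, together with a filter which matches it in order. Let $\gamma_*$ be the linearized level, and let $\Gamma(\rho)$ be the best gain against disturbances of size at most $\rho$. For the rotating directions and initial weights of Theorem 1, and for small $\rho$, we prove
$$(1+c\rho)\gamma_*\le\Gamma(\rho)\le(1+C\rho)\gamma_* .$$
In that setting, no choice of filter or storage function gives a radius of validity independent of $\gamma$. The upper bound, Theorem 2, holds for arbitrary motion of the directions with $\gamma_*<\infty$, and its constant does not deteriorate as the sensors become more precise.

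The lower bound rests on a familiar fact: moving an attitude estimate rotates its uncertainty ellipsoid by half the correction [13], [14]. We show that an adversary can cause this rotation at negligible net cost, and that no filter can recover the resulting loss. The filter combines two existing ideas, linearization about an auxiliary estimate [15] and the exactly linear form of a vector measurement [16], [17]. The new step there is a uniform comparison of its data-dependent Riccati equation with the nominal one.

Section 2 defines $\gamma_*$ and $\Gamma$. Section 3 derives the lower bound, and Section 4 derives the filter. Section 5 gives two examples, one with an explicit numerical gap, and Section 6 concludes.

### 1.1 Notation

For $x\in\mathbb R^3$, the matrix $x^\times$ is defined by $x^\times y=x\times y$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the $\mathcal L_2$ norm on $[0,T]$. Distances on $SO(3)$ are rotation angles. Vectors are identified with imaginary quaternions, and a unit quaternion $q$ represents the rotation $x\mapsto qxq^*$. We write $\mathcal C(\zeta)$ for the rotation represented by the normalization of $1+\zeta/2$.

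The angular velocity of a curve $\exp(\xi^\times)$ is $\int_0^1\exp(s\xi^\times)\dot\xi\,ds$. Also, $r-\exp(-\xi^\times)r=\int_0^1\exp(-s\xi^\times)(\xi\times r)\,ds$. Hence
$$\text{angular speed of }\exp(\xi^\times)\le|\dot\xi|,\qquad |\exp(-\xi^\times)r-r|\le|\xi\times r|. \tag{1}$$

## 2 Problem Formulation

This section defines the performance levels to be compared. We use the model of [7],
$$\dot R=R(\omega+g\delta)^\times,\qquad y_i=R^\top r_i(t)+k_i\varepsilon_i,\quad i=1,\dots,p, \tag{2}$$
with $g,k_i>0$. The gyro reading $\omega$ is any locally integrable signal. The reference vectors $r_i$ are known, measurable and locally bounded. Their lengths may vary, which models changes in sensor precision. The disturbance $d=(\delta,\varepsilon_1,\dots,\varepsilon_p)$ is locally square integrable. A *run* is a choice of $R(0)$ and $d$.

A *filter* is any rule producing a measurable estimate $\hat R(t)\in SO(3)$ which depends on the $y_i$ only through their values on $[0,t]$. It is given a prior guess $\hat R_0$. Let $\theta(t)$ be the angle between $\hat R(t)$ and $R(t)$, and let $\theta_0$ be the angle between $\hat R_0$ and $R(0)$. For a given $p_0>0$, the filter *achieves level* $\gamma$ on a run if, for all $T\geq 0$,
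$$\int_0^T\ell(\theta)\,dt\le\gamma^2E(T),\qquad E(T):=\frac{\theta_0^2}{p_0}+\int_0^T|d|^2dt. \tag{3}$$
Here $\ell(\theta)=\sin^2\min(\theta,\pi/2)$. This is the penalty of [7] on the range of errors considered there. It is at most the squared chord $4\sin^2(\theta/2)$ and at most $\theta^2$, so lower bounds for $\ell$ also hold for those penalties. We will use
$$\ell(\theta_+)+\ell(\theta_-)\ge1-\cos D\quad\text{if }\theta_++\theta_-\ge D,\ \ 0\le D\le\pi/2. \tag{4}$$
By monotonicity it suffices to check this when $\theta_++\theta_-=D$. The left side is then $1-\cos D\cos(\theta_+-\theta_-)$.

Next, define the information matrix $J(t)$ by $x^\top Jx=\sum_ik_i^{-2}|r_i\times x|^2$, and set
$$Q_T(x)=\frac{|x(0)|^2}{p_0}+\int_0^T\left(g^{-2}|\dot x|^2+x^\top Jx\right)dt .$$
The *linearized level* $\gamma_*>0$ is the least constant such that
$$\|x\|^2\le\gamma_*^2\,Q_T(x)\quad\text{for all }T>0,\ x\in H^1([0,T];\mathbb R^3). \tag{5}$$
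It is tied to the Riccati equation
$$\dot S=J-\mu I-g^2S^2. \tag{6}$$
For any symmetric solution, differentiating $x^\top Sx$ gives
$$Q_T(x)-\mu\|x\|^2=x(0)^\top\!\left(p_0^{-1}I-S(0)\right)x(0)+\|g^{-1}\dot x-gSx\|^2+x(T)^\top S(T)x(T). \tag{7}$$
Take $\mu=\gamma^{-2}$ and $S(0)=I/p_0$. If $S$ stays positive definite, then $\gamma\ge\gamma_*$. If $S(T)$ is singular, a nonzero solution of $\dot x=g^2Sx$ ending in its kernel shows that $\gamma\le\gamma_*$.

On the disturbance-free run, the gain $P$ of [7, Eq. (34)] is such that $S=(\hat RP\hat R^\top)^{-1}$ solves (6). Thus $\gamma_*$ is the nominal solvability threshold of that filter when $P(0)=p_0I$.

Assume that $\gamma_*<\infty$. The *size* of a run is
$$\left[g\gamma_*\left(\frac{\theta_0^2}{p_0}+\sup_{t\ge0}\int_t^{t+\gamma_*/g}|d|^2ds\right)\right]^{1/2}. \tag{8}$$
It has the units of an angle and is finite for bounded persistent disturbances. We define $\Gamma(\rho)$ as the infimum of the levels which a single filter achieves on all runs of size at most $\rho$.

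Finally, for $\tau>0$, replace $(t,\omega,d,k_i,p_0)$ by $(t/\tau,\ \tau\omega,\ g\tau d,\ k_i/(g\tau),\ p_0/(g^2\tau))$. This gives a model with $g=1$, divides every level by $g\tau$, and preserves (8). We may therefore take $g=1$ and, by choosing $\tau=\gamma_*/g$, also $\gamma_*=1$.

## 3 Lower Bound Derivation

This section treats directions which turn rigidly:
$$r_i(t)=U(t)r_i(0),\qquad U(t)=\exp(t\Omega^\times).$$
Then $J=UJ_0U^\top$, where $J_0=J(0)$. We assume that
$$J_0\text{ is not a multiple of }I,\qquad p_0^2\,\lambda_{\max}(J_0)\le g^2. \tag{9}$$
The first condition is automatic for one or two directions. Both conditions are preserved by the scaling, and we take $g=1$.

We first find a singular solution of (6). It supplies two extremal paths for (5), ending at different times. From these we build three runs which no filter can handle simultaneously at level $\gamma_*$.

### 3.1 Critical Riccati Solution

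The matrix $S(t)=U(t)S_0U(t)^\top$ solves (6) exactly when
$$\Omega^\times S_0-S_0\Omega^\times+S_0^2=J_0-\mu I. \tag{10}$$
Let $\mathcal M$ be the set of real $\mu$ for which (10) has a positive definite solution. At such a solution, the derivative of the left side in a symmetric direction $Y\neq0$ has inner product $2\operatorname{tr}(S_0Y^2)>0$ with $Y$. By the implicit function theorem, $\mathcal M$ is open.

With $\mu=-L^2$ and $S_0=LX$, equation (10) becomes
$$X^2+L^{-1}(\Omega^\times X-X\Omega^\times)=I+L^{-2}J_0 .$$
For large $L$ this has a solution near $I$, so $\mathcal M$ is nonempty. Taking traces in (10) gives $\operatorname{tr}S_0^2=\operatorname{tr}J_0-3\mu$. Hence $\mathcal M$ is bounded above, and the solutions stay bounded as $\mu$ approaches $\sup\mathcal M$.

From now on, let $\mu=\sup\mathcal M$. A limit point of these solutions is a positive semidefinite solution $S_0$ of (10). It is singular because $\mu\notin\mathcal M$.

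Choose a right-handed orthonormal eigenbasis $f_1,f_2,f_3$ of $S_0$, with eigenvalues $0\le s_2\le s_3$. Writing $J_{jk}$ and $\Omega_j$ for components in this basis, (10) reads
$$\begin{aligned}&J_{11}=\mu,&&J_{22}=\mu+s_2^2,&&J_{33}=\mu+s_3^2,\\&J_{12}=-\Omega_3s_2,&&J_{13}=\Omega_2s_3,&&J_{23}=-\Omega_1(s_3-s_2).\end{aligned} \tag{11}$$
In particular, $\mu$ and $s_3^2$ both lie in $[0,\lambda_{\max}(J_0)]$, and (9) gives $S_0\preceq I/p_0$. Our construction needs
$$s_2\,(s_3-s_2)\,\Omega_2\Omega_3\ne0. \tag{12}$$

*Condition (12) holds for almost every $\Omega$.* Suppose first that $S_0$ has a repeated eigenvalue. By (11), the quadratic form of $J_0$ equals $\lambda|x|^2$ on that eigenspace, for some $\lambda$. By (9), the eigenspace is a plane $f^\perp$, and by interlacing $\lambda$ is the middle eigenvalue of $J_0$. The nonzero form $x^\top(J_0-\lambda I)x$ vanishes on at most two planes. Each plane determines $\mu$ and $S_0$ through the first row of (11). Equation (10) then determines $\Omega$ up to a multiple of $f$. This case therefore accounts for at most two lines of vectors $\Omega$.

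Otherwise $0<s_2<s_3$. Then (11) expresses $\Omega$ as a smooth function of the frame $(f_1,f_2,f_3)$, on the open subset of $SO(3)$ where $J_{11}<J_{22}<J_{33}$. Failure of (12) requires $J_{12}J_{13}=0$. Both factors are analytic in the frame, and by (9) neither vanishes identically. The exceptional frames thus form a null set, and so does their smooth image in $\mathbb R^3$.

*For $p=1$, condition (12) holds unless $\Omega$ is parallel or perpendicular to $r_1(0)$.* Put $v=r_1(0)/k_1$. Then (11) gives
$$s_j^2=v_1^2-v_j^2\ \ (j=2,3),\quad\Omega_3s_2=v_1v_2,\quad\Omega_2s_3=-v_1v_3,\quad\Omega_1(s_3-s_2)=v_2v_3 .$$
Thus $|v_1|\ge|v_2|\ge|v_3|$ and $v_1\neq0$. If $s_2=0$, then both $v_2^2=v_1^2$ and $v_1v_2=0$, which is impossible. There are three cases.

- If $v_3\ne0$, then (12) follows.
- If $v_3=0\ne v_2$, then $s_2\neq s_3$ and $\Omega_1=\Omega_2=0$, so $\Omega\perp v$.
- If $v_2=v_3=0$, then $\Omega_2=\Omega_3=0$, so $\Omega\parallel v$.

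### 3.2 Extremal Paths

Assume (12). For an interval $\mathcal I$, write
$$F_{\mathcal I}(x)=\int_{\mathcal I}\left(|\dot x|^2+x^\top Jx-\mu|x|^2\right)dt .$$
Consider the periodic equation $\dot x=S(t)x$ on $\mathbb R$. By (6), its solutions satisfy
$$\ddot x=(J-\mu I)x,\qquad F_{[t',t'']}(x)=\left[x^\top\dot x\right]_{t'}^{t''}. \tag{13}$$
Their norms are nondecreasing. If the norm of a nonzero solution were constant over a period, then $Sx=0$ on that period. The solution would then be a constant vector in $\ker S(t)=\mathbb R\,U(t)f_1$. This is impossible because $\Omega\times f_1\ne0$. The backward period map is therefore a strict contraction, and all solutions decay exponentially as $t\to-\infty$.

Let $x_1$ and $x_2$ be the solutions with $x_1(0)=f_1$ and $x_2(h)=U(h)f_1$, where $h>0$. Then $\dot x_1(0)=\dot x_2(h)=0$, so
$$F_{(-\infty,0]}(x_1)=F_{(-\infty,h]}(x_2)=0. \tag{14}$$
Since $x_1$ is not constant, this also shows that $\mu>0$.

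Because $\dot x_2(h)=0$, we have $x_2(0)=f_1+h\,\Omega\times f_1+O(h^2)$. Using $\dot x_2(0)=S_0x_2(0)$, we find
$$\Delta:=\big(x_1(0)\times x_2(0)\big)^\top\dot x_2(0)=-h^2(s_3-s_2)\Omega_2\Omega_3+O(h^3).$$
Fix a small $h$ with $\Delta\ne0$. After changing the sign of $x_1$ if necessary, $\Delta>0$.

Let $t_1\geq1$ be a multiple of the period $2\pi/|\Omega|$, and put
$$t_2=t_1+h,\qquad X_j(t)=\min(t,1)\,x_j(t-t_1).$$
By (14) and exponential decay,
$$F_{[0,t_1]}(X_1)\to0,\qquad F_{[0,t_2]}(X_2)\to0\qquad\text{as }t_1\to\infty. \tag{15}$$
As $X_1(0)=0$ and $\int_0^{t_1}|X_1|^2dt$ has a positive limit, (15) gives $\gamma_*^{-2}\le\mu$. Identity (7) gives the reverse inequality. Hence
$$\gamma_*^{-2}=\mu .$$

### 3.3 Worst-case Disturbances

Let $\alpha>0$ be small, and choose $t_1$ so that both quantities in (15) are at most $\alpha^2$. The constants below are independent of $\alpha$, $t_1$, $\omega$ and the filter.

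Let $\dot\Phi=\Phi\omega^\times$ with $\Phi(0)=\hat R_0$. The first run is $R=\Phi$, $d=0$. Its energy is zero. A filter achieving any finite level on it must therefore output $\hat R=\Phi$ almost everywhere.

For the other two runs, put $a=x_1(0)$, $b=a\times x_2(0)$ and $N=\exp(\alpha a^\times)$, and define
$$\xi_\pm=\alpha(X_1\pm X_2),\qquad\psi=\alpha X_2+\tfrac12\alpha^2b .$$
The Baker–Campbell–Hausdorff formula gives constant vectors $c_\pm=O(\alpha^3)$ such that
$$\exp\big(\xi_\pm(t_1)^\times\big)N^\top=\exp\big((\pm\psi(t_1)+c_\pm)^\times\big). \tag{16}$$
Consequently, the attitudes
$$R_\pm=\begin{cases}\exp(\xi_\pm^\times)\,\Phi,&0\le t\le t_1,\\ \exp\big((\pm\psi+c_\pm)^\times\big)N\Phi,&t_1<t\le t_2,\end{cases}$$
are absolutely continuous and start at $\hat R_0$. In both runs we prescribe the measurements
$$y_i=\Phi^\top r_i\ \text{ on }[0,t_1],\qquad y_i=(N\Phi)^\top r_i\ \text{ on }(t_1,t_2].$$
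Equation (2) then determines $d$ on $[0,t_2]$. We set $d=0$ afterwards.

By (1), $|d|=O(\alpha)$, and the energies $E_\pm=E(t_2)$ of the two runs satisfy
$$E_\pm\le\int_0^{t_1}\!\left(|\dot\xi_\pm|^2+\xi_\pm^\top J\xi_\pm\right)dt+\int_{t_1}^{t_2}\!\left(|\dot\psi|^2+\psi^\top J\psi\right)dt+O(\alpha^4). \tag{17}$$
In particular, $E_++E_-\le K\alpha^2$ for a constant $K$.

We now bound the losses $L_\pm=\int_0^{t_2}\ell(\theta)\,dt$. On $[0,t_1]$, the measurements agree with those of the first run. Hence $\hat R=\Phi$ almost everywhere there, and
$$\ell(\theta)=\sin^2|\xi_\pm|\ge|\xi_\pm|^2-\tfrac13|\xi_\pm|^4 .$$
The quartic term integrates to $O(\alpha^4)$ by exponential decay. On $(t_1,t_2]$, the filter gives the same estimate in both runs, while $R_+$ and $R_-$ are at distance $2|\psi|+O(\alpha^3)$. Applying (4), we obtain
$$L_++L_-\ge\int_0^{t_1}\left(|\xi_+|^2+|\xi_-|^2\right)dt+2\int_{t_1}^{t_2}|\psi|^2dt-O(\alpha^4). \tag{18}$$
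Combining (17) and (18) with the parallelogram law gives
$$\tfrac12\sum_\pm(E_\pm-\mu L_\pm)\le\alpha^2F_{[0,t_1]}(X_1)+\alpha^2F_{[0,t_1]}(X_2)+F_{[t_1,t_2]}(\psi)+O(\alpha^4).$$
The vector $b$ is constant, so (13) yields
$$\begin{aligned}F_{[t_1,t_2]}(\psi)&=\alpha^2F_{[t_1,t_2]}(X_2)+\alpha^3\int_0^hb^\top\ddot x_2\,dt+O(\alpha^4)\\&=\alpha^2F_{[t_1,t_2]}(X_2)-\Delta\alpha^3+O(\alpha^4).\end{aligned}$$
By the choice of $t_1$, the terms with coefficient $\alpha^2$ add up to at most $2\alpha^4$. For small $\alpha$ we conclude that
$$\mu(L_++L_-)\ge E_++E_-+\Delta\alpha^3 .$$
If the filter achieves level $\gamma$ on all three runs, it follows that
$$\gamma^2/\gamma_*^2\ge1+\Delta\alpha/K .$$
Each run has size at most $\sqrt{\gamma_*K}\,\alpha$. Taking $\alpha=\rho/\sqrt{\gamma_*K}$ proves the following.

**Theorem 1.** *Let $r_i(t)=\exp(t\Omega^\times)r_i(0)$, and assume (9). For Lebesgue almost every $\Omega\in\mathbb R^3$, the level $\gamma_*$ is finite and there are $c,\rho_0>0$, independent of $\omega$, such that*
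$$\Gamma(\rho)\ge(1+c\rho)\,\gamma_*\qquad\text{for }0<\rho\le\rho_0 .$$
*If $p=1$, this holds for every $\Omega$ which is neither parallel nor perpendicular to $r_1(0)$. The bound uses only runs with $\theta_0=0$ whose disturbances have compact support and are $O(\rho)$ in both $\mathcal L_2$ and $\mathcal L_\infty$.*

*Remark 1.* In this setting, let $\gamma_*<\gamma<(1+c\rho)\gamma_*$. The nominal Riccati equation is then solvable for all time. Yet on one of the three runs, any filter ceases to exist, incurs an error above $\pi/2$, or violates the gain inequality [7, Eq. (10)].

The step in [7] which allows this is the passage from the minimizing condition (24) there to its small-error approximation (26). The approximation is implemented, while the exact condition is substituted into the dissipation inequality. Theorem 1 shows that, for moving directions, no other gain repairs this step.

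*Remark 2.* The obstruction is the commutator term in (16), and it is absent on the circle. There the attitude is a unit complex number $x$, and the kinematics and measurements are linear in $x$, even with time-varying weights. For every $\gamma>\gamma_*$, a linear filter produces $z\in\mathbb C$ with $\|x-z\|^2\le\gamma^2E(T)$. The estimate $z/|z|$, chosen arbitrarily when $z=0$, satisfies $\ell(\theta)\le|x-z|^2$. So on the circle every level above $\gamma_*$ is achieved for disturbances of all sizes.

## 4 Filter Derivation

This section shows that the loss in Theorem 1 has the largest possible order. The vectors $r_i(t)$ are now arbitrary, subject to $\gamma_*<\infty$. Put
$$\kappa=1+\frac{p_0}{g\gamma_*},$$
which is unchanged by scaling, and normalize $g=\gamma_*=1$. Fix a margin $\eta\in(0,1/4]$, and now let $\mu=(1-\eta)^2$, so that $\mu\ge1/2$.

We consider runs of size at most $\rho$, where $\kappa\rho\le c_0\eta$. The letter $C$ denotes absolute constants, and $c_0>0$ is an absolute constant chosen small relative to them.

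### 4.1 Filter Equations

We introduce an auxiliary attitude $\bar R$, with a correction $u$ to be specified:
$$\dot{\bar R}=\bar R\omega^\times+u^\times\bar R,\qquad\bar R(0)=\hat R_0. \tag{19}$$
Write $R\bar R^\top=\mathcal C(\zeta)$, and let $q=q_0(1+\zeta/2)$ be its unit quaternion, where $q_0=(1+|\zeta|^2/4)^{-1/2}$. With $\bar\delta=R\delta$, we have $\dot q=\frac12(\bar\delta q-qu)$. Therefore
$$\dot\zeta=-u+\tilde\delta,\qquad\tilde\delta=\bar\delta+\tfrac12(\bar\delta+u)\times\zeta+\tfrac14\zeta\zeta^\top(\bar\delta-u).$$

Put $\bar y_i=\bar Ry_i$ and $\bar\varepsilon_i=\bar R\varepsilon_i$. The measurement equation becomes
$$\bar y_i=q^*r_iq+k_i\bar\varepsilon_i. \tag{20}$$
Multiplying on the left by $1+\zeta/2$ gives the exact quaternion relation $m_i=G_i\zeta+\tilde\varepsilon_i$, where
$$m_i=\frac{\bar y_i-r_i}{k_i},\qquad G_ix=\frac{r_ix-x\bar y_i}{2k_i},\qquad\tilde\varepsilon_i=(1+\zeta/2)\,\bar\varepsilon_i .$$
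Both $m_i$ and the $4\times3$ matrix $G_i$ are known to the filter. Stacking over $i$ gives $m=G\zeta+\tilde\varepsilon$. For $|\zeta|\le1$,
$$|\tilde\delta|\le(1+|\zeta|)|\delta|+|\zeta||u|,\qquad|\tilde\varepsilon|\le(1+|\zeta|)|\varepsilon|,\qquad|\zeta(0)|\le(1+|\zeta(0)|)\,\theta_0. \tag{21}$$
The last bound follows from $|\zeta(0)|=2\tan(\theta_0/2)\le\theta_0/q_0(0)$.

We apply the linear $H_\infty$ filter to this model and steer $\bar R$ towards its estimate:
$$\begin{aligned}\dot{\hat\zeta}&=-u+S^{-1}G^\top(m-G\hat\zeta),&\hat\zeta(0)&=0,\\ \dot S&=G^\top G-\mu I-S^2,&S(0)&=I/p_0,\\ u&=\hat\zeta,&\hat R&=\mathcal C(\Pi\hat\zeta)\,\bar R.\end{aligned} \tag{22}$$
Here $\Pi$ is the projection onto the ball of radius $\eta$. In the original units, $u=(g/\gamma_*)\hat\zeta$ and $\dot S=G^\top G-(1-\eta)^2\gamma_*^{-2}I-g^2S^2$.

Equations (19) and (22) have a unique maximal solution with $S\succ0$, on an interval $[0,T_{\max})$.

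### 4.2 Dissipation Inequality

Since $\theta_0^2\le\kappa\rho^2$, we have $|\zeta(0)|<1/25$. We first work on the maximal initial interval on which $|\zeta|<1/25$.

Let $e=\zeta-\hat\zeta$ and $V=e^\top Se$. Completing squares gives
$$\dot V=|\tilde\delta|^2+|\tilde\varepsilon|^2-\mu|e|^2-|Se-\tilde\delta|^2-|Ge+\tilde\varepsilon|^2. \tag{23}$$
We use $|Se-\tilde\delta|^2\ge\frac12|Se|^2-|\tilde\delta|^2$ and $2V\le|e|^2+|Se|^2$, together with $\dot\zeta=-\zeta+e+\tilde\delta$. These give
$$\dot V\le-\tfrac12V-\tfrac14|e|^2+2|\tilde\delta|^2+|\tilde\varepsilon|^2,\qquad\tfrac{d}{dt}|\zeta|^2\le-|\zeta|^2+2|e|^2+2|\tilde\delta|^2 .$$
For $W=|\zeta|^2+12V$, it follows that
$$\dot W\le-|\zeta|^2-|e|^2-6V+26|\tilde\delta|^2+12|\tilde\varepsilon|^2 .$$
By (21), the last two terms total at most $57|d|^2+\frac18|u|^2$. Also $|u|^2\le2|\zeta|^2+2|e|^2$. Hence
$$\dot W+\tfrac12W+\tfrac18|u|^2\le57|d|^2,\qquad W(0)\le C\kappa\,\theta_0^2/p_0 .$$
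The disturbance energy in each unit interval is at most $\rho^2$. Integration therefore gives $W\le C\kappa\rho^2$ and
$$|\zeta|^2\le C\kappa\rho^2,\qquad\int_{\mathcal I}|u|^2dt\le C\kappa\rho^2,\qquad\|u\|^2\le C\kappa E(T), \tag{24}$$
where $\mathcal I$ is any interval of length at most one. For small $c_0$, the first bound gives $|\zeta|\le\min(\eta,1/50)$. The threshold $1/25$ is thus never reached, and (24) holds throughout $[0,T_{\max})$.

Integrating (23), and applying Minkowski's inequality with (21) and (24), we find
$$(1-\eta)\|e\|\le\left(1+\sup|\zeta|\right)\sqrt{E(T)}+\sup|\zeta|\,\|u\|\le(1+C\kappa\rho)\sqrt{E(T)} .$$
Since $(1-\eta)^{-1}\le1+4\eta/3$, a small $c_0$ ensures that
$$\|e\|\le(1+2\eta)\sqrt{E(T)}. \tag{25}$$

Radial projection from the quaternions with real part one to the unit sphere does not increase lengths. A rotation angle is at most twice the corresponding spherical distance. As $|\zeta|\le\eta$, we obtain
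$$\theta\le|\zeta-\Pi\hat\zeta|\le\min(|e|,2\eta). \tag{26}$$

### 4.3 Solvability of the Gain Update Equation

It remains to show that $T_{\max}=\infty$. For precise sensors, $G^\top G-J$ need not be small, so a direct perturbation of (6) would not give uniform constants. Instead, we convert a singularity of $S$ into a test path for (5).

Suppose that $T=T_{\max}<\infty$. The matrix $G^\top G$ is integrable on $[0,T]$ and $\dot S\preceq G^\top G$. So $S$ is bounded, $\dot S$ is integrable, and $S$ has a limit $S(T)\succeq0$. By (24), $\bar R$ also has a limit. If $S(T)$ were positive definite, the linear equation for $\hat\zeta$ would have integrable coefficients, and the solution could be continued. Thus $S(T)$ is singular.

Let $\xi\ne0$ solve $\dot\xi=S\xi$ with $S(T)\xi(T)=0$. Differentiating $\xi^\top S\xi$ gives
$$|\xi(0)|^2/p_0+\|\dot\xi\|^2+\|G\xi\|^2=\mu\|\xi\|^2. \tag{27}$$
In particular,
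$$|\xi(T)|^2\le|\xi(0)|^2+2\|\xi\|\|\dot\xi\|\le(p_0+2)\|\xi\|^2 .$$
Moreover, $|\xi|$ is nondecreasing. Splitting $[0,T]$ at the points $T-j$, for integers $j$, and using (24), we get
$$\begin{aligned}\int_0^T|\xi|^2\left(|d|^2+|u|^2\right)dt&\le C\kappa\rho^2\sum_{0\le j<T}|\xi(T-j)|^2\\&\le C\kappa\rho^2\left(|\xi(T)|^2+\|\xi\|^2\right)\le C\kappa^2\rho^2\|\xi\|^2.\end{aligned} \tag{28}$$

Our test path is $x=\operatorname{Im}(\xi q^*)$. It satisfies
$$q_0|\xi|\le|x|\le|\xi|,\qquad|\dot x|\le|\dot\xi|+\tfrac12|\xi|\left(|\delta|+|u|\right).$$
By (20), $\bar y_iq^*-q^*r_i=k_i\bar\varepsilon_iq^*$. Therefore
$$2\,r_i\times x=r_i\xi q^*-\xi q^*r_i=(r_i\xi-\xi\bar y_i)q^*+k_i\,\xi\bar\varepsilon_iq^*,$$
and consequently
$$k_i^{-1}|r_i\times x|\le|G_i\xi|+\tfrac12|\xi||\varepsilon_i| .$$
The error term here contains no factor $k_i^{-1}$, which is what makes the estimate uniform.

Minkowski's inequality, with (5), (24), (27) and (28), now gives
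$$(1-C\kappa\rho)\|\xi\|\le\|x\|\le\sqrt{Q_T(x)}\le(1-\eta+C\kappa\rho)\|\xi\| .$$
This is impossible when $\kappa\rho\le c_0\eta$ and $c_0$ is small. Hence $T_{\max}=\infty$. Together with (25) and (26), this proves the following, stated in the original units.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let the reference vectors satisfy $\gamma_*<\infty$, let $\kappa=1+p_0/(g\gamma_*)$, and let $0<\eta\le1/4$. On every run of size at most $c_0\eta/\kappa$, the filter (19), (22) exists for all time, keeps $\theta\le2\eta$, and satisfies*
$$\int_0^T\theta^2dt\le(1+2\eta)^2\gamma_*^2\,E(T)\qquad\text{for all }T\ge0 .$$
*In particular, $\Gamma(\rho)\le(1+2\kappa\rho/c_0)\,\gamma_*$ for $0<\rho\le c_0/(4\kappa)$.*

*Remark 3.* Under the hypotheses of Theorem 1, we have $\gamma_*^{-2}\le\lambda_{\max}(J_0)$, so (9) gives $\kappa\le2$. The two theorems then show that
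$$\Gamma(\rho)/\gamma_*-1=\Theta(\rho)\qquad\text{as }\rho\to0 .$$
Equivalently, the supremum of the sizes at which level $\gamma$ can be guaranteed is $\Theta(\gamma/\gamma_*-1)$ as $\gamma\downarrow\gamma_*$. The same holds for every penalty between $\ell(\theta)$ and $\theta^2$. It also holds if the windowed energy in (8) is replaced by the total energy.

## 4 Examples

Case A is an exact instance of Theorem 1. Case B uses the same mechanism at a sensor handover and gives an explicit gap.

### 4.1 Case A

Take $g=1$, $p_0=1/8$, and a single direction with
$$r_1(0)=\frac{(5,4,3)^\top}{\sqrt{50}},\qquad k_1=\frac1{\sqrt{50}},\qquad\Omega=\left(12,-\tfrac{15}4,\tfrac{20}3\right)^\top .$$
The direction moves on a cone of half-angle about $49.8^\circ$. Equations (11) hold with $S_0=\operatorname{diag}(0,3,4)$ and $\mu=25$, and (12) is satisfied. Sections 3.2 and 3.3 apply to this solution. They give $\gamma_*=1/5$ and $\Gamma(\rho)>1/5$ for every $\rho>0$.

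### 4.2 Case B

Let $\omega=0$, $\hat R_0=I$, $k_1=k_2=1$ and $p_0=1000$. Let $f_1,f_2,f_3$ be the standard basis, and put $n=(f_2+f_3)/\sqrt2$. The reference vectors are
$$(r_1,r_2)=\begin{cases}(f_1,f_2),&0\le t\le1,\\(\sqrt L\,n,\,0),&1<t\le3/2,\\(2f_1,2f_2),&t>3/2.\end{cases}$$

For $g=0$ and $\mu=1$, the solution of (6) with $S(0)=I/p_0$ is piecewise affine, with
$$S(1)=I/p_0+f_3f_3^\top,\qquad S(3/2)=S(1)+\tfrac L2(I-nn^\top)-\tfrac12I .$$
Since $n^\top S(3/2)n=1/p_0>0$, we can fix $L$ so large that $S\succ0$ on $[0,3/2]$. By continuity, this remains true for small $g>0$, and we fix such a $g$. Positivity persists after $t=3/2$ because $J\succ I$ there. Hence $\gamma_*\le1$.

The run $R=I$, $d=0$ forces $\hat R=I$ almost everywhere on $[0,1]$ when the measurements are $y_i=f_i$. Now consider the two constant attitudes with quaternions
$$(\cos\varphi\pm n\sin\varphi)(\cos\beta+f_1\sin\beta),\qquad\sin^2\varphi=0.03,\quad\sin^2\beta=0.015,$$
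where $\varphi$ and $\beta$ are acute. Supply $y_i=f_i$ on $[0,1]$ and exact measurements afterwards. The two runs produce identical measurements up to $t=3/2$.

The vector part $v$ of either quaternion has
$$|v|^2=0.04455,\qquad v_3^2=0.015\,(1-\sin2\beta)<0.011354,$$
and $\theta_0^2<0.181$. Each run therefore has energy
$$E(3/2)=4\left(|v|^2+v_3^2\right)+\theta_0^2/p_0<0.2238 .$$
The two attitudes are $4\varphi<\pi/2$ apart. By (4), their average loss on $[0,3/2]$ is at least
$$4|v|^2\left(1-|v|^2\right)+\tfrac12\sin^22\varphi>0.2284 .$$
Since $0.2284/0.2238>1.01^2$, no filter achieves level $1.01\gamma_*$ on these three runs. None of them has a gyro disturbance, and all stay within $25^\circ$ of the prior guess.

## 5 Conclusion

Solvability of the nominal Riccati equation does not imply that its level is achievable on $SO(3)$. Under (9), for almost every uniform rigid rotation of the reference directions, every causal filter pays an excess gain proportional to the disturbance size. For small disturbances, the filter of Section 4 pays no more than this order, uniformly over the motion and precision of the sensors at a given normalized initial weight.

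The results determine the order of the excess but not its leading constant, and the explicit gap in Case B is only about one percent. The lower bound does not cover constant directions or a single direction moving on a great circle. Those cases, the leading constant, and models with gyro bias are not treated here.
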